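# Schrödinger bridge under common noise: Renormalization and universality of the soft-constrained limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft-constrained Schrödinger bridge replaces the terminal constraint by a penalty $kG$. Convergence as $k\to\infty$ is usually proved by comparison with a hard-constrained bridge of finite cost. We consider samples that share a common noise, with coefficients depending on the state and on its conditional law. Unless every noise field preserves the target, the hard constraint then has infinite cost and the soft values diverge like $\log k$.

We prove that the soft problems still have a limit, and that it does not depend on the penalty. For every measurable penalty satisfying two power bounds, the soft optimizers solve one renormalized bridge problem up to a polynomially small error. The values converge at the same rate once a constant independent of the initial law is removed. The penalty need not be convex or continuous, and the exponent does not depend on the dimension or the dynamics. Without mean-field interaction, the optimal controls converge in $L^2$ to a unique limit, on intervals that exhaust the horizon. The main tool is a stability theorem proved by a hole-filling iteration over dyadic time scales.

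*2020 AMS Mathematics subject classification:* 93E20, 49N80, 49Q22, 60H10.

## 1. Introduction

A Schrödinger bridge is the least expensive way to steer a diffusion from a law $\mu_{\rm ini}$ to a law $\mu_{\rm tar}$. Motivated by generative modeling, Garg, Zhang and Zhou [11] and Ma, Tan and Xu [17] relax the terminal constraint to a penalty $kG$. The program of [17] is to allow general penalties and to quantify the limit $k\to\infty$, on the premise that the soft problem is more robust than the hard one. Its estimates, however, start from the fact that the soft value is at most the hard value. They give no information when the hard problem breaks down.

We study a perturbation that causes such a breakdown at arbitrarily small intensity. Each sample has its own noise $W$, and all samples are exposed to the same Brownian motion $B$:
$$
dX_t=[b(t,X_t,\mu_t)+\alpha_t]\,dt+dW_t+\sum_{j=1}^m\sigma_j(X_t,\mu_t)\,dB^j_t,\qquad \mu_t=\mathcal L(X_t\mid B),\quad X_0\sim\mu_{\rm ini}.\tag{1.1}
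$$
The law in the coefficients is that of the controlled process, so this is a McKean–Vlasov control problem (compare [17, Remark 2.1]). The soft value is
$$
V^k=\inf_\alpha\ \mathbb E\Big[\frac12\int_0^T|\alpha_t|^2dt+kG(\mu_T)\Big],
$$
and the hard constraint is $\mu_T=\mu_{\rm tar}$ almost surely. Common noise arriving just before $T$ does not average out, and cancelling it typically takes infinite energy. We ask whether the soft bridges converge anyway, and whether the limit remembers $G$.

### 1.1 Outline of the Main Results and Contributions

Let $\Theta$ be the sum of the squared $L^2(\mu_{\rm tar})$-norms of the gradient parts of the fields $\sigma_j(\cdot,\mu_{\rm tar})$. The hard constraint can be met with finite energy if and only if $\Theta=0$. In all cases, the renormalized energy
$$
\limsup_{t\uparrow T}\Big\{\frac12\,\mathbb E\int_0^t|\alpha_s|^2ds-\frac\Theta2\log\frac T{T-t}\Big\}
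$$
has a finite infimum $\widehat V$ under that constraint (Theorem 3.4).

Our main result is Theorem 5.1. Suppose that $G\ge cW_2^p(\cdot,\mu_{\rm tar})$ for some $p\ge2$, and that $G$ is polynomially small on short-time perturbations of the target. Then, for an absolute constant $\kappa>0$,
$$
V^k(\mu_{\rm ini})=c_k+\widehat V(\mu_{\rm ini})+O(k^{-\kappa/p}),
$$
where $c_k$ does not depend on $\mu_{\rm ini}$. Moreover, every soft optimizer $\alpha^k$ agrees until time $T-k^{-1/p}$ with a control that meets the hard constraint and is $O(k^{-\kappa/p})$-optimal for $\widehat V$. If $b$ and $\sigma$ do not depend on the law, the renormalized problem has a unique optimizer $\widehat\alpha$, and
$$
\mathbb E\int_0^{T-k^{-1/p}}|\alpha^k_t-\widehat\alpha_t|^2dt\le Ck^{-\kappa/p}.
$$

The difficulty is that the divergent constant $c_k$ depends on $G$. Our hypotheses do not determine even its leading term, so we cannot subtract it and argue by $\Gamma$-convergence. We instead compare a soft optimizer with controls that have exactly its random terminal law. The penalty and the divergence both cancel in this comparison. What remains is a Caccioppoli inequality in logarithmic time, which we combine with a Poincaré inequality for the heat flow (Theorem 4.4).

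The exponent $\kappa$ is small. We do not claim that it is optimal, and we do not obtain a linear rate.

### 1.2 Closely Related Literature

For deterministic flows of laws, [11] treats the entropy penalty, and [17] gives a linear rate for penalties that dominate the pointwise gap between densities. Hernández and Tangpi [13] penalize the mean-field Schrödinger problem. Bayraktar, Ding and Horikawa [3] prove subsequential convergence for kinetic mean-field planning, with a consistency error of order $k^{-1/2}$ for the entropy penalty. The preprint [22] obtains rates for a Sinkhorn penalty under classical solvability and a source condition. These results do not address common noise. Jiang, Xu and Zhang [14] find a logarithmic divergence for transport penalties. There it is caused by discrete marginals, for which the dual problem is finite-dimensional.

The closest model with noise at the level of the law is Bertucci's stochastic optimal transport [4]. It includes targets translated by a diffusion, and is developed in regimes where the value is finite.

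Several of our tools have well-known ancestors:

- Removing an explicit singular drift from a control problem follows Barashkov and Gubinelli [2]. The notion of renormalized energy is modeled on [5].
- Our gluing uses a singular attracting drift, as in Wang's coupling [20].
- The Pythagorean inequality is Csiszár's [6]. Eckstein and Nutz [8] combine it with gluing to prove stability of entropic transport.
- Hole-filling is due to Widman [21]. Iteration of competitor estimates across scales also underlies the regularity theory for optimal transport in [12].

Section 2 formulates the problems. Section 3 constructs the renormalized bridge, Section 4 proves its stability, and Section 5 deduces the convergence theorem.

## 2. Preliminary

Let $\mathscr P_2$ be the space of probability measures on $\mathbb R^d$ with finite second moment, with the Wasserstein distance $W_2$. We write $\|\cdot\|$ for the $L^2$-norm of a random variable. For random measures that are functions of $B$, put $\mathbf d(\mu,\mu')=\|W_2(\mu,\mu')\|$.

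The letter $K$ denotes an absolute constant. The letter $C$ denotes a constant that may depend on the data, including $d$ and $G$. Both may change from line to line.

**Assumption 2.1** (in force throughout).

(i) The drift $b$ is continuous, and Lipschitz in $(x,\mu)$ uniformly in $t$. The fields $\sigma_j$ are bounded and Lipschitz in $(x,\mu)$.

(ii) Both $\mu_{\rm ini}$ and $\mu_{\rm tar}$ belong to $\mathscr P_2$. The target has a positive density $\rho$, and $\nabla\log\rho$ is Lipschitz. We identify $\mu_{\rm tar}$ with $\rho$.

(iii) Each $\bar\sigma_j:=\sigma_j(\cdot,\rho)$ belongs to $C^2_b$ and has a decomposition
$$
\bar\sigma_j=\nabla\phi_j+\zeta_j,\qquad \operatorname{div}(\rho\zeta_j)=0,
$$
where $\phi_j\in C^2$ has bounded first and second derivatives.

We regard $\sigma,\bar\sigma,\zeta$ as $d\times m$ matrices. Testing $\operatorname{div}(\rho\zeta_j)=0$ against cutoffs of $\phi_j$ gives
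$$
\Theta:=\sum_j\int|\nabla\phi_j|^2d\rho=\sum_j\int\bar\sigma_j\cdot\nabla\phi_j\,d\rho.\tag{2.1}
$$
The same test shows that $\Theta=0$ exactly when $\operatorname{div}(\rho\bar\sigma_j)=0$ for every $j$.

**Example 2.2.** The decomposition in (iii) is immediate for gradient fields in $C_b^2$. This covers dimension one, and additive noise in any dimension, where $\Theta=\sum_j|\sigma_j|^2$.

It also holds if $\bar\sigma_j$ is smooth and constant outside a ball, and $-\log\rho$ is smooth, has bounded second and third derivatives, and is uniformly convex outside a ball. Indeed, let $S_t$ be the semigroup of $\Delta+\nabla\log\rho\cdot\nabla$. The function $f=\rho^{-1}\operatorname{div}(\rho\bar\sigma_j)$ is Lipschitz and centered. Exponential $W_1$-contraction [7] gives $\operatorname{Lip}(S_tf)\le Ce^{-ct}$. The Bismut–Elworthy–Li formula [9] then gives $|D^2S_tf|\le C(1+t^{-1/2})e^{-ct}$, and we take $\phi_j=-\int_0^\infty S_tf\,dt$.

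**Admissible laws.** A *system* consists of a Brownian motion $(W,B)$ on a filtered probability space, a continuous adapted process $X$ on $[0,T]$, and a progressive control $\alpha$. We require (1.1) on $[0,T)$ and
$$
\mathbb E\Big[\sup_{s\le t}|X_s|^2+\int_0^t|\alpha_s|^2ds\Big]<\infty,\qquad t<T.
$$
Future increments of $B$ are independent of the past, so $\mu_t$ depends only on $B|_{[0,t]}$. Let $\mathcal A$ be the set of laws $Q$ of $(X,B)$, and let $(\mathcal F_t)$ be the filtration of $(X,B)$.

Replacing $\alpha_t$ by $\mathbb E[\alpha_t\mid\mathcal F_t]$ and $W$ by the innovation process gives a system with the same law. Its control $\alpha^Q$ is determined by $Q$, and we always attach this control to $Q$. By Jensen's inequality, an $L^2$-bound on $\alpha_t$ plus an $\mathcal F_t$-measurable variable survives the replacement. Put
$$
\mathcal E_t(Q)=\frac12\mathbb E^Q\int_0^t|\alpha^Q_s|^2ds,\qquad \omega^Q(t)=\mathbf d(\mu^Q_t,\rho).
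$$
We omit $Q$ when it is clear. A law is *exact* if $\mu_T=\rho$ almost surely, that is, if $X_T\sim\rho$ is independent of $B$.

The dynamics are *non-interacting* if $b$ and $\sigma$ do not depend on $\mu$. In that case let $P$ be the uncontrolled law, and let $H_t$ be relative entropy on $\mathcal F_t$. We use Girsanov's theorem in its finite-entropy form [10, 16]. It says that $Q\in\mathcal A$ if and only if $X_0\sim\mu_{\rm ini}$, $B$ is a $(Q,\mathcal F_t)$-Brownian motion, and $H_t(Q|P)<\infty$ for all $t<T$. For $Q,Q'\in\mathcal A$ it also gives
$$
H_t(Q|Q')=\frac12\mathbb E^Q\int_0^t|\alpha_s^Q-\alpha_s^{Q'}|^2ds\tag{2.2}
$$
whenever the left side is finite. In particular $\mathcal E_t(Q)=H_t(Q|P)$.

**Definition 2.3.** Start (1.1) at time $T-\varepsilon$ from a $\rho$-distributed point independent of $(W,B)$, and use the control $\alpha=-b$. Let $\rho^\varepsilon$ be the resulting conditional law at time $T$. A Borel map $G:\mathscr P_2\to[0,\infty]$ is a *penalty of type $(p,q)$*, where $p\ge2$ and $q>0$, if for some $c,C>0$
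$$
G(\mu)\ge cW_2^p(\mu,\rho)\quad(\mu\in\mathscr P_2),\qquad \mathbb E\,G(\rho^\varepsilon)\le C\varepsilon^{q/2}\quad(0<\varepsilon\le T).
$$

**Example 2.4.** Since $\sigma$ is bounded, the displacement in Definition 2.3 is $O(\sqrt\varepsilon)$ in every $L^r$. Hence $W_p^p$ has type $(p,p)$. Any Borel $G$ with $cW_2^p\le G\le C(W_2^q+W_2^p)$ and $q\le p$ has type $(p,q)$, however it oscillates between these bounds.

Relative entropy with respect to $\rho$ has type $(2,2)$ if $\sigma=\sigma(x)$ and $\rho$ satisfies Talagrand's inequality $H(\cdot|\rho)\ge cW_2^2$. To see this, let $\Phi$ be the stochastic flow on $[T-\varepsilon,T]$, which is a $C^1$-diffeomorphism [15]. By convexity,
$$
\mathbb EH(\rho^\varepsilon|\rho)\le\mathbb E\int\big[\log\rho-\log\rho\circ\Phi-\log\det D\Phi\big]d\rho\le C\varepsilon.
$$
The last step uses $\mathbb E\Phi(x)=x$, the Lipschitz bound on $\nabla\log\rho$, and Itô's formula for $\log\det D\Phi$.

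**Problem 2.5** (Soft-constrained bridge). Minimize $J^k(Q)=\mathcal E_T(Q)+k\,\mathbb EG(\mu_T^Q)$ over laws $Q\in\mathcal A$ of finite energy. The infimum is $V^k=V^k(\mu_{\rm ini})$.

**Problem 2.6** (Renormalized bridge). Minimize
$$
\widehat J(Q)=\limsup_{t\uparrow T}\Big\{\mathcal E_t(Q)-\frac\Theta2\log\frac T{T-t}\Big\}
$$
over exact laws $Q\in\mathcal A$. The infimum is $\widehat V=\widehat V(\mu_{\rm ini})$.

**Example 2.7** (Data generation with a shared disturbance). Suppose that all samples in a batch use the same drift network, whose parameters fluctuate rapidly. A first-order model for this is (1.1), with $\sigma_j$ proportional to the derivative of the network in its $j$-th parameter. Given $B$, the outputs are independent with law $\mu_T$. A batch of two or more outputs is an i.i.d. sample from $\rho$ precisely when the law is exact.

## 3. Existence of the Renormalized Bridge

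We first isolate the singular part of the control. Put
$$
M_t=\int_0^t\frac{dB_s}{T-s},\qquad u_t(x)=\sum_jM^j_t\phi_j(x),\qquad \beta_t=\alpha_t+\nabla u_t(X_t),\qquad \mathcal R_t=\frac12\mathbb E\int_0^t|\beta_s|^2ds.
$$
The martingale $M$ is Gaussian with covariance $(\frac1{T-t}-\frac1T)I_m$. Each $L^r$-norm of $M_t$ is therefore $O((T-t)^{-1/2})$. We use the dyadic times
$$
\tau_n=2^{-n}T,\qquad t_n=T-\tau_n.
$$

For $s\le t\le T$, equation (1.1) gives
$$
\|X_t-X_s\|\le C\sqrt{T-s}+\int_s^t\big(\|\beta_r\|+C\|X_r\|\big)dr,\tag{3.1}
$$
where the case $t=T$ follows from Fatou's lemma. By Gronwall's lemma,
$$
\|X_s\|\le C\sqrt{1+\mathcal R_t},\qquad \omega(s)\le\omega(t)+C\sqrt{(T-s)(1+\mathcal R_t)}.\tag{3.2}
$$
Both displays also hold with $(\alpha,\mathcal E)$ in place of $(\beta,\mathcal R)$.

**Lemma 3.1.** For $Q\in\mathcal A$ and $t<T$,
$$
\mathcal E_t-\frac\Theta2\log\frac T{T-t}=\mathcal S_t-\mathbb Eu_t(X_t),\qquad \mathcal S_t:=\mathcal R_t+\int_0^t\ell(s)\,ds.\tag{3.3}
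$$
Here $\ell(s)$ depends on $Q$ only through $\mu_s$, and
$$
|\ell(s)|\le\frac C{\sqrt{T-s}}+\frac{C\omega(s)}{T-s},\qquad |\mathbb Eu_t(X_t)|\le\frac{C\omega(t)}{\sqrt{T-t}}.\tag{3.4}
$$

*Proof.* Let $\mathscr L_s=b\cdot\nabla+\frac12\Delta+\frac12\operatorname{tr}(\sigma\sigma^\top D^2)$ and $\theta_s=\sum_j\sigma_j\cdot\nabla\phi_j$, with coefficients evaluated at $\mu_s$. Since $u_0=0$, Itô's formula gives
$$
\mathbb Eu_t(X_t)=\mathbb E\int_0^t\Big(\mathscr L_su_s+\alpha_s\cdot\nabla u_s+\frac{\theta_s}{T-s}\Big)(X_s)\,ds.
$$
The stochastic integrals have mean zero because they are square integrable on $[0,t]$. Now use $\frac12|\alpha|^2=\frac12|\beta|^2-\alpha\cdot\nabla u-\frac12|\nabla u|^2$. This gives (3.3) with
$$
\ell(s)=\mathbb E\int\Big(\mathscr L_su_s+\frac{\theta_s}{T-s}-\frac12|\nabla u_s|^2\Big)d\mu_s-\frac\Theta{2(T-s)}.
$$
The term with $\mathscr L_s$ is bounded by $C(T-s)^{-1/2}(1+\omega(s))$. In the other two terms, replace $\mu_s$ by $\rho$, both in the integral and in $\sigma$. The error is at most $C\omega(s)/(T-s)$, because $\operatorname{Lip}(|\nabla u_s|^2)\le C|M_s|^2$. By (2.1), these terms then add up to $\frac\Theta{2(T-s)}+\frac\Theta{2T}$. This proves the first bound. The second follows from $\mathbb E\int u_t\,d\rho=0$ and $\operatorname{Lip}(u_t)\le C|M_t|$. ∎

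**Lemma 3.2.** Let $Q$ be exact. Then $\widehat J(Q)<+\infty$ if and only if $\mathcal R_T<\infty$. In that case the upper limit defining $\widehat J$ is a limit, and
$$
\widehat J(Q)=\mathcal S_T-\Theta\ \ge\ \tfrac12\mathcal R_T-C.\tag{3.5}
$$

*Proof.* Suppose that $\mathcal R_T<\infty$. By (3.2) and (3.4),
$$
\omega(s)\le C\sqrt{(T-s)(1+\mathcal R_T)},\qquad \int_s^T|\ell|\le C\sqrt{(T-s)(1+\mathcal R_T)}.\tag{3.6}
$$
Since $X_T$ is independent of $B$, we have $\mathbb Eu_t(X_T)=0$. Apply Itô's formula on $[t,T]$ to the frozen function $u_t$:
$$
\mathbb Eu_t(X_t)=\mathbb E\int_t^T\big(\nabla u_s\cdot\nabla u_t-\beta_s\cdot\nabla u_t-\mathscr L_su_t\big)(X_s)\,ds.
$$
The last two terms contribute $O(\sqrt{\mathcal R_T-\mathcal R_t})$ and $O(\sqrt{T-t})$. Replacing $\mu_s$ by $\rho$ and using (3.6), we see that the first integrand has expectation $\Theta(\frac1{T-t}-\frac1T)+O((T-t)^{-1/2})$. Hence $\mathbb Eu_t(X_t)\to\Theta$, and (3.5) follows from (3.3) and (3.6).

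Conversely, suppose that $\widehat J(Q)<+\infty$. Then $\mathcal E_{t_n}\le C_Q(1+n)$, and hence $R_n:=\mathcal R_{t_n}\le C_Q(1+n)$. The Cauchy–Schwarz inequality on each dyadic interval gives
$$
\int_{t_n}^T\|\beta_s\|ds\le\sqrt{\tau_n}\,F_n,\qquad F_n:=\sum_{l\ge0}2^{-l/2}\sqrt{R_{n+l+1}}\le C_Q\sqrt{1+n}.
$$
By (3.1), $\sup_t\|X_t\|<\infty$ and $\omega(s)\le\sqrt{\tau_n}(C_Q+F_n)$ on $[t_n,t_{n+1}]$. Thus $\ell$ is integrable, and (3.3)–(3.4) give $R_n\le C_Q+CF_n$.

For $\lambda\in[\frac34,1)$, the number $Z_\lambda=\sup_n\lambda^nR_n$ is finite. The last inequality implies
$$
Z_\lambda\le C_Q+C\sqrt{Z_\lambda}\sum_{l\ge0}(2\lambda)^{-l/2}.
$$
So $Z_\lambda$ is bounded uniformly in $\lambda$. Letting $\lambda\uparrow1$ gives $\mathcal R_T<\infty$. ∎

Next we construct one exact law. Take $X_0\sim\mu_{\rm ini}$ and $\Xi_0\sim\rho$, independent of $(W,B)$, and solve
$$
\begin{aligned}
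d\Xi_t&=\big[\tfrac12\nabla\log\rho(\Xi_t)+\zeta(\Xi_t)M_t\big]dt+dW_t,\\
dY_t&=\sigma(X_t,\mu_t)\,dM_t,\qquad X_t=\Xi_t+(T-t)Y_t,\qquad Y_0=(X_0-\Xi_0)/T.
\end{aligned}\tag{3.7}
$$
The first equation is solved pathwise on $[0,T]$, since $\int_0^T|M_t|dt<\infty$ almost surely. The second is solved on $[0,T)$ by Picard iteration, using $\mathbf d(\mathcal L(Z|B),\mathcal L(Z'|B))\le\|Z-Z'\|$. Let $Q^0$ be the law of $(X,B)$, and put $D_t=Y_t-\bar\sigma(\Xi_t)M_t$.

**Lemma 3.3.** We have $\mathcal L(\Xi_t|B)=\rho$ for all $t$. The law $Q^0$ is admissible and exact, and
$$
\omega(t)\le\|X_t-\Xi_t\|\le C\sqrt{T-t},\qquad \|D_t\|+\|\beta_t\|\le C\log\frac{eT}{T-t}.
$$

*Proof.* For fixed $B$, the drift of $\Xi$ is Lipschitz in space and $\rho$ solves its Fokker–Planck equation. This proves the first claim.

Boundedness of $\sigma$ gives $\|\sup_{s\le t}|Y_s-Y_0|\|_{L^4}\le C(T-t)^{-1/2}$. This proves the bound on $X-\Xi$. By the Borel–Cantelli lemma it also gives $(T-t)Y_t\to0$ almost surely. Hence $X$ extends continuously to $T$, with $X_T=\Xi_T$.

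The process $\Xi$ has zero bracket with $B$, so
$$
D_t=Y_0+\int_0^t[\sigma(X_s,\mu_s)-\bar\sigma(\Xi_s)]\,dM_s-\sum_j\int_0^tM^j_s\,d\bar\sigma_j(\Xi_s).
$$
The integrands against $dB$ and $dW$ have $L^2$-norm at most $C(T-s)^{-1/2}$. The integrand against $ds$ is bounded by $C|M_s|(1+|\Xi_s|+|M_s|)$. Its norm is at most $C/(T-s)$, since $\Xi_s$ is independent of $B$. This proves the bound on $D$.

Finally, $X$ solves (1.1) with $\alpha=\frac12\nabla\log\rho(\Xi)+\zeta(\Xi)M-Y-b$. Thus
$$
\beta_t=\tfrac12\nabla\log\rho(\Xi_t)-b(t,X_t,\mu_t)-D_t+\nabla u_t(X_t)-\nabla u_t(\Xi_t).
$$
The last difference is at most $C(T-t)|M_t|(|Y_0|+|Y_t-Y_0|)$. It is bounded in $L^2$, because $Y_0$ is independent of $M$. ∎

**Theorem 3.4.** (i) The value $\widehat V$ is finite. An exact law of finite energy exists if and only if $\Theta=0$.

(ii) For non-interacting dynamics, Problem 2.6 has a unique minimizer $\widehat Q$, and every exact $Q$ satisfies
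$$
H_T(Q|\widehat Q)\le\widehat J(Q)-\widehat V.\tag{3.8}
$$

*Proof.* (i) Lemmas 3.2 and 3.3 give $-C\le\widehat V\le\widehat J(Q^0)<\infty$. If $\Theta=0$, then $Q^0$ has finite energy. If $\Theta>0$, an exact law of finite energy would have $\widehat J=-\infty$.

(ii) The exact laws form a convex set. Let $Q,Q'$ be exact with finite $\widehat J$, and put $Q_\lambda=\lambda Q+(1-\lambda)Q'$. The mixture identity for $H_t(\cdot|P)$ gives, as $t\uparrow T$,
$$
\widehat J(Q_\lambda)=\lambda\widehat J(Q)+(1-\lambda)\widehat J(Q')-\lambda H_T(Q|Q_\lambda)-(1-\lambda)H_T(Q'|Q_\lambda).\tag{3.9}
$$
With $\lambda=\frac12$ and Pinsker's inequality, this shows that a minimizing sequence $(Q_n)$ converges in total variation to some $\widehat Q$. By (3.5), $\mathcal R_T(Q_n)$ is bounded, and hence so is $H_t(Q_n|P)$ for each $t<T$. The initial law, the Brownian property of $B$ and exactness pass to the limit. Thus $\widehat Q$ is admissible and exact.

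For fixed $t<T$, the variable $u_t(X_t)$ is bounded in $L^{3/2}(Q_n)$, so its expectations converge. By (3.3), lower semicontinuity of entropy and (3.6),
$$
\mathcal S_t(\widehat Q)\le\liminf_n\mathcal S_t(Q_n)\le\widehat V+\Theta+C\sqrt{T-t}.
$$
By (3.4) and (3.6), we also have $|\mathbb E^{\widehat Q}u_t(X_t)|\le C$. Hence $\widehat J(\widehat Q)<\infty$, and Lemma 3.2 gives $\widehat J(\widehat Q)\le\widehat V$.

Taking $Q'=\widehat Q$ in (3.9) gives $H_T(Q|Q_\lambda)\le\widehat J(Q)-\widehat V$. Letting $\lambda\downarrow0$ proves (3.8), and with it uniqueness. ∎

**Remark 3.5.** If $b=0$ and $\sigma$ is constant, the optimal process is the classical Schrödinger bridge plus the independent Brownian bridge $(T-t)\sigma M_t$. In general, Lemma 3.2 says that $\widehat\alpha_t$ is $-\nabla u_t(X_t)$ plus a control of finite energy.

## 4. Stability of the Renormalized Bridge

Even under $Q^0$, the law $\mu_t$ is typically at distance of order $\sqrt{T-t}$ from $\rho$. We remove this fluctuation by the random change of variables
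$$
\Psi_t=\mathrm{id}+h_t,\qquad h_t=\zeta\int_t^TM_s\,ds-(T-t)\,\bar\sigma M_t.
$$
It uses the future of $B$, but serves only to measure distances and never enters a control. For $Q\in\mathcal A$, define
$$
\nu_n=(\Psi_{t_n})_\#\mu_{t_n},\qquad a_n=\frac{\mathbf d(\nu_n,\rho)^2}{\tau_n},\qquad r_n=\mathbb E\int_{t_n}^{t_{n+1}}|\beta_s|^2ds,\qquad e_n=a_n+r_n.
$$
For $\Lambda\ge1$ and $L\in\mathbb N$, we call $Q$ *$(\Lambda,L)$-bounded* if
$$
\omega(s)^2\le\Lambda(T-s)\quad(s\le t_{3L+1}),\qquad r_n\le\Lambda\quad(n\le3L).
$$
Write $\mathsf P_s\nu=\nu*\mathcal N(0,sI_d)$.

**Lemma 4.1.** (i) For any two admissible laws,
$$
\tau_n^{-1}\mathbf d(\mu^Q_{t_n},\mu^{Q'}_{t_n})^2\le K\big(a_n(Q)+a_n(Q')\big)+C\tau_n.
$$

(ii) We have $e_n(Q^0)\le C\sqrt{\tau_n}$.

(iii) If $Q$ is $(\Lambda,L)$-bounded and $n\le3L$, then $e_n\le C\Lambda$ and
$$
\tau_n^{-1}\mathbf d(\nu_{n+1},\mathsf P_{\tau_{n+1}}\nu_n)^2\le r_n+C\Lambda\sqrt{\tau_n}.
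$$

*Proof.* Suppose that a random field $f$ satisfies $\sup|f|+\operatorname{Lip}f\le\Gamma$. Then $|f(x)-f(x')|\le2\Gamma(1\wedge|x-x'|)$, and Hölder's inequality gives
$$
\|f(Z)-f(Z')\|\le2\|\Gamma\|_{L^4}\|Z-Z'\|^{1/2}.\tag{4.1}
$$
For $h_t$ we can take $\|\Gamma\|_{L^4}\le C\sqrt{T-t}$. For $\nabla u_t$ we can take $\|\Gamma\|_{L^4}\le C/\sqrt{T-t}$.

(i) Young's inequality gives $|h_t(x)-h_t(x')|\le2\Gamma^2+\frac12|x-x'|$. Hence
$$
|x-x'|\le2|\Psi_t(x)-\Psi_t(x')|+4\Gamma^2.
$$
Any coupling of the push-forward measures lifts, by disintegration, to a coupling of the original ones. Therefore $\mathbf d(\mu^Q_{t_n},\mu^{Q'}_{t_n})\le2\mathbf d(\nu_n^Q,\nu_n^{Q'})+C\tau_n$.

(ii) The bound on $r_n$ follows from Lemma 3.3. In the system (3.7), put $A_t=\int_t^TM_sds$. Then
$$
\Psi_t(X_t)=\Xi_t+\zeta(\Xi_t)A_t+(T-t)D_t+h_t(X_t)-h_t(\Xi_t).
$$
For fixed $B$, the time-one flow of the field $\zeta A_t$ preserves $\rho$. It differs from $\mathrm{id}+\zeta A_t$ by at most $C|A_t|^2$. Lemma 3.3 and (4.1) now give $\mathbf d(\nu_n,\rho)\le C\tau_n^{3/4}$.

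(iii) The first claim follows from $\mathbf d(\nu_n,\rho)\le\omega(t_n)+C\sqrt{\tau_n}$. For the second, write $t=t_n$ and $t'=t_{n+1}$. Since $d[(T-s)M_s]=dB_s-M_sds$, we have
$$
h_t-h_{t'}=\bar\sigma\,(B_{t'}-B_t)-\int_t^{t'}\nabla u_s\,ds.
$$
Consequently,
$$
\begin{aligned}
\Psi_{t'}(X_{t'})-\Psi_t(X_t)-(W_{t'}-W_t)={}&\int_t^{t'}\beta_sds+\int_t^{t'}b\,ds+\int_t^{t'}[\sigma(X_s,\mu_s)-\bar\sigma(X_t)]dB_s\\
&-\int_t^{t'}[\nabla u_s(X_s)-\nabla u_s(X_t)]ds+[h_{t'}(X_{t'})-h_{t'}(X_t)].
\end{aligned}
$$
On $[t,t']$ we have $\|X_s\|\le C+\omega(s)\le C\sqrt\Lambda$. By (3.1), $\|X_s-X_t\|\le C\sqrt{\Lambda\tau_n}$ there. The first term on the right has norm at most $\sqrt{\tau_nr_n/2}$. The next two have norm at most $C\sqrt\Lambda\,\tau_n$. By (4.1), the last two have norm at most $C\Lambda^{1/4}\tau_n^{3/4}$.

Given $B$, the variable $\Psi_t(X_t)+W_{t'}-W_t$ has law $\mathsf P_{\tau_{n+1}}\nu_n$. This proves the claim. ∎

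The next lemma is our Poincaré inequality. Heat flow cannot be inverted stably, so it uses information at both ends of a range of scales. Let $\operatorname{Ent}(\nu)=\int\nu\log\nu$ and $I(\nu)=\int|\nabla\nu|^2/\nu$. Assumption 2.1 makes both finite for $\nu=\rho$. We use four standard facts on $\mathscr P_2$ (see [1, Chapter 11] and [18]):
$$
\begin{gathered}
W_2(\mathsf P_s\nu,\mathsf P_s\nu')\le W_2(\nu,\nu'),\qquad W_2(\mathsf P_s\nu,\nu)\le\tfrac s2\sqrt{I(\nu)},\\
\operatorname{Ent}(\mathsf P_s\nu)+\tfrac s4I(\mathsf P_s\nu)\le\operatorname{Ent}(\nu')+\tfrac2sW_2^2(\nu,\nu'),\\
\operatorname{Ent}(\rho)\le\operatorname{Ent}(\nu)+W_2(\nu,\rho)\sqrt{I(\rho)}.
\end{gathered}\tag{4.2}
$$
The third combines the evolution variational inequality on $[0,s/2]$ with de Bruijn's identity and monotonicity of $I$ on $[s/2,s]$. The fourth is the HWI inequality.

**Lemma 4.2.** Let $i<j$ and $\nu_i,\dots,\nu_j\in\mathscr P_2$. Put $w_n=W_2(\nu_n,\rho)$. Then
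$$
\sum_{n=i}^j\frac{w_n^2}{\tau_n}\le KU,\qquad U:=\frac{w_i^2}{\tau_i}+\frac{w_j^2}{\tau_j}+\sum_{n=i}^{j-1}\frac{W_2^2(\nu_{n+1},\mathsf P_{\tau_{n+1}}\nu_n)}{\tau_n}+\tau_iI(\rho).
$$

*Proof.* Set $\pi_i=\rho$, and $\pi_n=\mathsf P_{\tau_n}\nu_{n-1}$ for $i<n\le j$. With $d_n=W_2(\nu_n,\pi_n)$, we have $\sum_{n=i}^jd_n^2/\tau_n\le2U$. By (4.2),
$$
\operatorname{Ent}(\pi_{n+1})+\tfrac14\tau_{n+1}I(\pi_{n+1})\le\operatorname{Ent}(\pi_n)+4d_n^2/\tau_n,
$$
and
$$
\operatorname{Ent}(\rho)-\operatorname{Ent}(\pi_j)\le(w_j+d_j)^2/\tau_j+\tau_jI(\rho).
$$
Summing the first inequality and using the second gives $\sum_{n=i}^j\tau_nI(\pi_n)\le KU$.

Again by (4.2), $W_2(\pi_{n+1},\pi_n)\le g_n:=d_n+\tau_n\sqrt{I(\pi_n)}$. We have just shown that $\sum_ng_n^2/\tau_n\le KU$. The triangle inequality gives
$$
\frac{w_n}{\sqrt{\tau_n}}\le\frac{d_n}{\sqrt{\tau_n}}+\sum_{l=n}^{j-1}2^{-(l-n)/2}\frac{g_l}{\sqrt{\tau_l}}+2^{-(j-n)/2}\,\frac{d_j+w_j}{\sqrt{\tau_j}}.
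$$
Young's convolution inequality finishes the proof. ∎

We next show how to pass exactly from one conditional flow to another within one dyadic interval.

**Lemma 4.3** (Gluing). There is $n_0$, depending only on the data, with the following property. For $n\ge n_0$ and $Q,Q'\in\mathcal A$, there is a law $Q''=Q\oplus_nQ'\in\mathcal A$ such that:

(a) $Q''=Q$ on $\mathcal F_{t_n}$.

(b) For $s\ge t_{n+1}$, we have $\mu''_s=\mu'_s$, $\|\alpha''_s\|\le\|\alpha'_s\|$ and $\|\beta''_s\|\le\|\beta'_s\|$.

(c) For $s\in[t_n,t_{n+1}]$ and $y=\mathbf d(\mu_{t_n},\mu'_{t_n})$,
$$
\omega''(s)\le\omega'(s)+Ky,\qquad \|\alpha''_s\|\le\|\alpha'_s\|+\frac{Ky}{\tau_n},\qquad \|\beta''_s\|\le\|\beta'_s\|+\frac{Ky}{\tau_n}+C.
$$

Bounds on controls hold for almost every $s$. The law $Q'$ may have a different initial distribution, or be started at time $t_n$.

*Proof.* Write $t=t_n$ and $t'=t_{n+1}$. Given $B|_{[0,t]}$, sample $(X_t,X'_t)$ from an optimal coupling of $\mu_t$ and $\mu'_t$, chosen measurably [19, Corollary 5.22]. Sample the two past trajectories from their conditional laws under $Q$ and $Q'$. Then continue $(X',B)$ according to $Q'(\cdot|\mathcal F_t)$.

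Use the filtration of $(X,B)$ before time $t$, and add the history of $X'$ from time $t$ on. Let $W$ have the increments of the first system before $t$ and those of the second after $t$. Then $(W,B)$ is a Brownian motion in this filtration.

On $[t,t']$, put $X_s=X'_s+(t'-s)Y_s$ and $\mu''_s=\mathcal L(X_s|B)$, where $Y_t=(X_t-X_t')/(t'-t)$ and
$$
dY_s=\frac{b(s,X_s,\mu''_s)-b(s,X'_s,\mu'_s)}{t'-s}\,ds+\frac{\sigma(X_s,\mu''_s)-\sigma(X'_s,\mu'_s)}{t'-s}\,dB_s.
$$
As maps of $Y_s$ from $L^2$ to $L^2$, the coefficients vanish at zero and are Lipschitz uniformly in $s$. Picard iteration therefore gives a continuous solution on $[t,t']$, with $\|Y_s\|\le e^{C\tau_n}\|Y_t\|$. For $n\ge n_0$, this is at most $4y/\tau_n$.

In particular $X_{t'}=X'_{t'}$, and we put $X=X'$ afterwards. On $[t,t']$, the process $X$ solves (1.1) with control $\alpha'-Y$. On the same interval,
$$
|\nabla u_s(X_s)-\nabla u_s(X'_s)|\le C|M_s|(1\wedge|X_s-X'_s|)\le C\tau_n|M_s|^2+|Y_s|.
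$$
All the assertions follow. ∎

Suppose in addition that $\omega(t_n)^2\le\Lambda\tau_n$, and that $\omega'(s)^2\le\Lambda\tau_n$ on $[t_n,t_{n+1}]$. Then (c), Lemma 4.1(i) and (3.4) give
$$
r_n(Q'')+\int_{t_n}^{t_{n+1}}|\ell^{Q''}|\le K\big(a_n(Q)+e_n(Q')\big)+C\Lambda\sqrt{\tau_n}.\tag{4.3}
$$

Call $Q\in\mathcal A$ *$\eta$-minimal* if
$$
\mathcal E_{t_n}(Q)\le\mathcal E_{t_n}(Q')+\eta\quad\text{whenever }n\ge n_0,\ Q'\in\mathcal A,\ \mu^{Q'}_{t_n}=\mu^Q_{t_n}\text{ a.s.}\tag{4.4}
$$
By (3.3), we may replace $\mathcal E$ by $\mathcal S$ here, since the boundary terms cancel.

Every $\eta$-optimizer of Problem 2.5 or Problem 2.6 is $\eta$-minimal. Indeed, for $Q'$ as in (4.4), the gluing $Q'\oplus_nQ$ has $y=0$. It has the same terminal conditional law as $Q$, and after $t_n$ its control has no larger norm. Comparing its cost with that of $Q$ gives (4.4).

The following stability theorem makes no reference to a penalty.

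**Theorem 4.4.** There is an absolute constant $\kappa_0\in(0,\frac12)$ with the following property. Let $L\ge n_0$, and let $Q$ be $\eta$-minimal and $(\Lambda,L)$-bounded. Put $N=2L$. Then $\widetilde Q=Q\oplus_NQ^0$ is exact, and
$$
e_N(Q)+\big|\mathcal S_{t_N}(Q)-\widehat V-\Theta\big|+\big(\widehat J(\widetilde Q)-\widehat V\big)\le C\big(\Lambda2^{-\kappa_0L}+\eta\big).\tag{4.5}
$$

*Proof.* After multiplying $\Lambda$ by a constant, we may assume that $Q^0$ and every exact law with $\widehat J\le\widehat V+1$ are $(\Lambda,L)$-bounded. This uses Lemma 3.3, (3.5) and (3.6).

*Step 1: a Caccioppoli inequality.* Fix $L\le i<j\le3L$, and consider
$$
Q^1=(Q\oplus_iQ^0)\oplus_jQ.
$$
This law agrees with $Q$ until $t_i$, and has the same conditional marginal at $t_{j+1}$. By minimality,
$$
\frac12\sum_{n=i}^jr_n(Q)\le\frac12\sum_{n=i}^jr_n(Q^1)+\int_{t_i}^{t_{j+1}}\big(|\ell^Q|+|\ell^{Q^1}|\big)+\eta.
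$$
By (3.4), the integral of $|\ell^Q|$ is at most $C\Lambda\sqrt{\tau_i}$. Between $t_{i+1}$ and $t_j$, the law $Q^1$ has the marginals of $Q^0$ and no larger $\|\beta_s\|$. That interval contributes at most $C\sqrt{\tau_i}$. On the first and last dyadic intervals we use (4.3) and Lemma 4.1(ii). With all quantities now referring to $Q$, we obtain
$$
\sum_{n=i}^jr_n\le K(e_i+e_j)+C\Lambda\sqrt{\tau_i}+2\eta.\tag{4.6}
$$

*Step 2: hole-filling.* Apply Lemma 4.2 for each realization of $B$, and take expectations. By Lemma 4.1(iii),
$$
\sum_{n=i}^ja_n\le K\Big(a_i+a_j+\sum_{n=i}^{j-1}r_n\Big)+C\Lambda\sqrt{\tau_i}.
$$
Together with (4.6), this gives an absolute constant $K_0\ge4$ such that
$$
\sum_{n=i}^je_n\le K_0(e_i+e_j)+E,\qquad E:=C(\Lambda2^{-L/2}+\eta).\tag{4.7}
$$
Put $\Sigma_l=\sum_{|n-N|\le l}e_n$. For $1\le l\le L$, inequality (4.7) reads $\Sigma_l\le K_0(\Sigma_l-\Sigma_{l-1})+E$, or
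$$
\Sigma_{l-1}\le(1-K_0^{-1})\Sigma_l+K_0^{-1}E.
$$
Also $\Sigma_L\le C\Lambda+E$, by (4.7) and Lemma 4.1(iii). Define $\kappa_0$ by $2^{-\kappa_0}=1-K_0^{-1}$. Iteration gives
$$
e_N(Q)=\Sigma_0\le C\delta,\qquad \delta:=\Lambda2^{-\kappa_0L}+\eta.
$$

*Step 3: comparison with the renormalized problem.* Choose an exact law $Q^*$ with $\widehat J(Q^*)\le\widehat V+2^{-L}$. It is $2^{-L}$-minimal, so Steps 1 and 2 give $e_N(Q^*)\le C\delta$ as well. Apply (4.4) at time $t_{N+1}$ with the competitor $Q^*\oplus_NQ$. By (4.3) and (3.4),
$$
\mathcal S_{t_N}(Q)\le\mathcal S_{t_N}(Q^*)+C\delta.
$$
By (3.6) and (3.5),
$$
\mathcal S_{t_N}(Q^*)\le\mathcal S_T(Q^*)+C\sqrt{\tau_N}\le\widehat V+\Theta+C\delta.
$$
Finally, $\widetilde Q$ is exact and has finite $\mathcal R_T$, by Lemma 4.3(b). Lemma 3.2, (4.3) and Lemma 4.1(ii) give
$$
\widehat V+\Theta\le\widehat J(\widetilde Q)+\Theta=\mathcal S_T(\widetilde Q)\le\mathcal S_{t_N}(Q)+C\delta.
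$$
The last three displays prove (4.5). ∎

## 5. Convergence of Optimal Policies and Value Functions

We can now prove the main result. It is stated for near-optimizers, so no semicontinuity of $G$ is needed.

**Theorem 5.1.** There is an absolute constant $\kappa>0$ with the following property. Let Assumption 2.1 hold, and let $G$ be a penalty of type $(p,q)$. Let $Q^k\in\mathcal A$ satisfy $J^k(Q^k)\le V^k+1/k$, and put $T_k=T-k^{-1/p}$. Then the following hold for all sufficiently large $k$.

(i) The value satisfies
$$
\frac\Theta p\log k-C\le V^k\le\frac\Theta q\log k+C.
$$

(ii) There is an exact law $\widetilde Q^k$ such that
$$
\widetilde Q^k=Q^k\ \text{on }\mathcal F_{T_k},\qquad \widehat J(\widetilde Q^k)\le\widehat V+Ck^{-\kappa/p}.
$$

(iii) There are numbers $c_k$, independent of the initial law, such that
$$
\big|V^k(\mu_{\rm ini})-c_k-\widehat V(\mu_{\rm ini})\big|\le Ck^{-\kappa/p}.
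$$

(iv) For non-interacting dynamics, the controls $\alpha^k$ of $Q^k$ and $\widehat\alpha$ of $\widehat Q$ satisfy
$$
H_{T_k}(Q^k|\widehat Q)=\frac12\,\mathbb E^{Q^k}\int_0^{T_k}|\alpha^k_t-\widehat\alpha_t|^2dt\le Ck^{-\kappa/p}.
$$

*Proof.* (i) For the upper bound, choose $n$ with $k^{-2/q}\le\tau_n<2k^{-2/q}$. Let $Q'$ be the system of Definition 2.3 started at $t_n$, and use the competitor $Q^0\oplus_nQ'$. By Lemmas 3.2 and 3.3, its energy until $t_n$ is at most $\frac\Theta2\log(T/\tau_n)+C$. Since $y\le C\sqrt{\tau_n}$, Lemma 4.3 bounds the remaining energy by $C$. The penalty is $k\,\mathbb EG(\rho^{\tau_n})\le C$.

For the lower bound, take any $Q$ with $J^k(Q)<\infty$, and put
$$
\varepsilon=\tfrac T2k^{-2/p},\qquad t=T-\varepsilon,\qquad A=\mathcal E_T-\mathcal E_t,\qquad g=k\,\mathbb EG(\mu_T).
$$
Since $p\ge2$, we have $\omega(T)\le Cg^{1/p}\sqrt\varepsilon$. Apply (3.1) with $\alpha$ and Gronwall's lemma on $[t,T]$, and use (3.2) for $\|X_t\|$. This gives
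$$
\omega(t)\le C\sqrt\varepsilon\,Z,\qquad Z:=1+g^{1/p}+\sqrt A+\sqrt{\mathcal R_t}.
$$
By (3.2) and (3.4),
$$
|\mathbb Eu_t(X_t)|+\int_0^t|\ell|\le C\Big(\frac{\omega(t)}{\sqrt\varepsilon}+\omega(t)\log\frac T\varepsilon+\sqrt{1+\mathcal R_t}\Big)\le CZ.
$$
Identity (3.3) now yields
$$
J^k(Q)-\frac\Theta2\log\frac T\varepsilon\ge\mathcal R_t+A+g-CZ\ge-C.
$$

(ii) By (i), $\mathcal E_T(Q^k)\le C\log k$ and $\omega(T)^2\le Ck^{-2/p}\log k$. Put
$$
L=\Big\lfloor\frac2{3p}\log_2k\Big\rfloor,\qquad N=2L,
$$
so that $\tau_{3L+1}\ge\frac T2k^{-2/p}$. The version of (3.2) with $\mathcal E$ gives $\omega(s)^2\le C(T-s)\log k$ for $s\le t_{3L+1}$. Also $r_n\le4\mathcal E_T+C$ for every $n$. Hence $Q^k$ is $(C\log k,L)$-bounded.

It is also $1/k$-minimal, so Theorem 4.4 applies. With $\kappa=\kappa_0/2$, the right side of (4.5) is at most
$$
C\big(k^{-2\kappa_0/(3p)}\log k+k^{-1}\big)\le Ck^{-\kappa/p}.
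$$
Since $\tau_N\le4Tk^{-4/(3p)}$, we have $t_N\ge T_k$ for large $k$. Thus $\widetilde Q^k=Q^k\oplus_NQ^0$ has the required properties.

(iii) Let $Q$ and $Q'$ be $1/k$-optimizers for two initial laws $\lambda$ and $\lambda'$, and put $Q''=Q\oplus_NQ'$. This law starts from $\lambda$ and has the marginals of $Q'$ from $t_{N+1}$ on. By Lemma 4.3(b) and (3.3),
$$
V^k(\lambda)-V^k(\lambda')\le\mathcal S_{t_{N+1}}(Q'')-\mathcal S_{t_{N+1}}(Q')+\frac1k.
$$
Use (4.3) and (3.4) on $[t_N,t_{N+1}]$, and (4.5) for both $Q$ and $Q'$. The right side is then at most $\widehat V(\lambda)-\widehat V(\lambda')+Ck^{-\kappa/p}$. Exchanging $\lambda$ and $\lambda'$ gives the opposite bound. Take $\lambda=\mu_{\rm ini}$, $\lambda'=\rho$ and $c_k=V^k(\rho)-\widehat V(\rho)$.

(iv) By (ii) and (3.8),
$$
H_{T_k}(Q^k|\widehat Q)=H_{T_k}(\widetilde Q^k|\widehat Q)\le\widehat J(\widetilde Q^k)-\widehat V\le Ck^{-\kappa/p}.
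$$
The formula for the controls is (2.2). ∎

**Remark 5.2.** Consider non-interacting dynamics and a target satisfying Talagrand's inequality. The penalties $W_2^2$ and relative entropy then both have $V^k=\frac\Theta2\log k+O(1)$. The penalty $W_4^4$ has $V^k=\frac\Theta4\log k+O(1)$. All three select the same bridge $\widehat Q$.

## 6. Conclusion

Common noise separates the hard and soft formulations. As soon as one noise field moves the target, every exact control has infinite energy. The soft problems remain finite, and they approach a single renormalized problem at a polynomial rate. Up to this error, the penalty affects only an additive constant in the value and a vanishing interval before the terminal time.

Three questions remain open: the best exponent in Theorem 5.1, attainment of $\widehat V$ for interacting dynamics, and the extension to singular targets.
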